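# Sparse Reconstruction by Separable Approximation with Steep Data Terms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SpaRSA algorithm of Wright, Nowak, and Figueiredo minimizes $f+\tau c$ by proximal gradient steps with a nonmonotone acceptance test. Its convergence theorem, and the extensions known to us, need $f$ to be differentiable at every point that the iterates can approach. This excludes entropy-type data terms, which remain finite at the boundary of their domain while their gradient blows up. We show that the method handles such terms if trial points outside the open domain are rejected. When $f$ is a $C^1$ function plus an essentially smooth convex function, $c$ is convex and finite, and the objective is bounded below, every accumulation point is interior and critical, for any memory length.**

**The theorem extends to nonconvex domains under a geometric steepness condition, and to locally Lipschitz regularizers with an affine minorant. Convex constraints can be added if the test is monotone or $f$ is continuous up to the boundary; a convex example shows that the method can fail otherwise. For the monotone method, we also determine exactly which closed convex $f$, differentiable inside their domain, yield only optimal accumulation points for every finite convex regularizer that keeps the objective bounded below.**

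***Index Terms*—Sparse Approximation, Nonmonotone Line Search, Proximal Gradient Method, Essential Smoothness.**

## I. Introduction

### A. Problem Formulation

We study the problem

$$\min_x\ \phi(x):=f(x)+\tau c(x), \tag{1}$$

where $\tau>0$, $c$ is a nonsmooth regularizer, and the data term $f$ is continuously differentiable only on an open set $D\subset\mathbb R^n$. A standard example, for positive observations $y_i$, is the Kullback–Leibler fit

$$f(x)=\sum_i\Big[(Ax)_i\log\frac{(Ax)_i}{y_i}-(Ax)_i+y_i\Big],\qquad D=\{x:Ax>0\}. \tag{2}$$

The Hellinger fit $\sum_i(\sqrt{(Ax)_i}-\sqrt{y_i})^2$ is another. Both functions are finite on the boundary $\partial D$, but their gradients blow up there.

Because the boundary values are finite, decreasing the objective does not keep the iterates away from $\partial D$. Near $\partial D$, backtracking can make the steps arbitrarily short. The question is whether the iterates can then stall at a boundary point that is not a solution.

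### B. Overview of the Results

SpaRSA [19] computes its iterates from the subproblem

$$x^{t+1}\in\arg\min_z\ \langle\nabla f(x^t),z-x^t\rangle+\frac{\alpha_t}{2}\|z-x^t\|^2+\tau c(z). \tag{3}$$

Theorem 1 of [19] says that all accumulation points are critical if $\nabla f$ is Lipschitz on $\mathbb R^n$, $c$ is convex and finite, and $\phi$ is bounded below. We prove three results.

- The conclusion survives when $f$ is only $C^1$ on $D$ and is *steep*: at the boundary, its gradient blows up in outward normal directions. Every essentially smooth convex function qualifies, even one that is discontinuous at the boundary. Convex constraints are allowed if the test is monotone or $f$ is continuous up to the boundary (Theorem 1).
- For convex $f$ and finite convex regularizers, we find the exact boundary condition under which the monotone method is always correct. Subgradients may exist only at those boundary points where the domain has no obtuse angle. The same criterion holds for the nonmonotone method if $f$ is continuous up to the boundary (Theorem 4).
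- With a convex constraint and a discontinuous essentially smooth $f$, the nonmonotone method can accumulate only at nonoptimal points, although the monotone method solves the same problem (Theorem 5).

### C. Related Work

The acceptance test goes back to Grippo, Lampariello, and Lucidi [8]. Hager, Phan, and Zhang [9] obtained rates for convex problems when $\nabla f$ is Lipschitz around the initial sublevel set. Kanzow and Mehlitz [12] removed Lipschitz continuity, assuming $f\in C^1(\mathbb R^n)$ and, for the nonmonotone test, uniform continuity of $\phi$ on that set. De Marchi [6] avoided the last assumption with an averaged test.

The strongest results we know for the original test are those of Jia and Wang [11]. For $f\in C^1(\mathbb R^n)$, they prove criticality if $c$ is continuous on its domain or $\nabla f$ is locally Lipschitz. In the second case they also prove convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property. They allow more general regularizers than we do, but no singularities of $f$. The abstract frameworks [14], [15] assume a bound on a subgradient in terms of the step, which is not available a priori near $\partial D$.

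Data terms with a restricted domain are treated by Salzo [18] and by Bello-Cruz, Li, and Nghia [4]. They consider convex problems and monotone line searches, and assume that the sublevel set lies in the interior of the domain. Barrier terms enforce the same property in [7]. For (2), this assumption fails as soon as $\phi(x^0)$ exceeds the value of $\phi$ at some boundary point.

Other approaches shift the singularity away from the feasible set [10], or replace the quadratic term in (3) by a Bregman distance [2], [13]. We keep both the objective and the subproblem. To our knowledge, criticality of accumulation points has not been proved in this setting, even for the monotone test.

Our proofs borrow the treatment of rejected steps from [12] and the backward induction from [8], in the one-sided form used in [11]. Bounding path length by displacement in a fixed direction is akin to the classical argument for Fejér monotone sequences whose target set has an interior point [3, Ch. 5].

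### D. Outline of the Paper

Section II gives the algorithm, the steepness condition, and the convergence theorem. Section III examines the sharpness of the assumptions, and Section IV concludes. All proofs are in the Appendix.

## II. The Proposed Approach

### A. The SpaRSA Framework on an Open Domain

We make the following standing assumptions.

- **(A1)** $D\subset\mathbb R^n$ is open and $f\in C^1(D)$.
- **(A2)** $c=c_1+c_2$, where $c_1:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $c_2:\mathbb R^n\to(-\infty,\infty]$ is closed, proper, and convex. Moreover, $c$ has an affine minorant.
- **(A3)** $\phi$ is bounded below on $D$, and $x^0\in D\cap\operatorname{dom}c$.

Assumption (A2) covers $\ell_1$, group, total-variation, and capped-$\ell_1$ penalties, with or without closed convex constraints. It ensures that (3) has a solution; any solution may be used.

Fix $\eta>1$, $\sigma\in(0,1)$, an integer $M\ge0$, and $0<\alpha_{\min}<\alpha_{\max}$. The acceptance test is

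$$x^{t+1}\in D\quad\text{and}\quad\phi(x^{t+1})\le R_t-\frac\sigma2\alpha_t\|x^{t+1}-x^t\|^2,\qquad R_t:=\max_{\max(t-M,0)\le i\le t}\phi(x^i). \tag{4}$$

**Algorithm** *SpaRSA*. For $t=0,1,\dots$:

1. choose any $\alpha_t\in[\alpha_{\min},\alpha_{\max}]$, for instance a safeguarded Barzilai–Borwein value [1];
2. compute a candidate $x^{t+1}$ from (3);
3. if (4) fails, replace $\alpha_t$ by $\eta\alpha_t$ and return to line 2.

For $D=\mathbb R^n$ this is the algorithm of [19]. From now on, $\alpha_t$ denotes the accepted value. If the inner loop never ends, then $x^t$ is already critical (Lemma 6), so we consider only infinite runs.

The sequence $R_t$ is nonincreasing and has a finite limit $\bar R$. All iterates belong to

$$S:=\{x\in D:\phi(x)\le\phi(x^0)\}.$$

### B. Steep Data Terms

We call $f$ *steep* at $\bar x\in\partial D\cap\operatorname{cl}S$ if the following conditions hold.

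- **(S1)** $\|\nabla f(x)\|\to\infty$ as $x\to\bar x$ in $S$.
- **(S2)** Every limit $v$ of $\nabla f(x)/\|\nabla f(x)\|$ along a sequence $x\to\bar x$ in $S$ is an outward normal, in the sense that
$$\limsup_{S\ni x\to\bar x}\frac{\langle v,x-\bar x\rangle}{\|x-\bar x\|}\le0. \tag{5}$$
- **(S3)** There is $z\in\operatorname{dom}c$ with $\langle v,z-\bar x\rangle<0$ for all these limits $v$.

No rate of blow-up is required. If $D=\mathbb R^n$, or if $f$ tends to $+\infty$ at $\partial D$, then $\partial D\cap\operatorname{cl}S$ is empty and there is nothing to check.

### C. Convergence

A point $\bar x\in D$ is *critical* if

$$0\in\nabla f(\bar x)+\tau\partial c(\bar x). \tag{6}$$

Here $\partial c$ is the limiting subdifferential [17], which is the usual subdifferential when $c$ is convex.

**Theorem 1:** *Assume (A1)–(A3), and let $f$ be steep at every point of $\partial D\cap\operatorname{cl}S$. Suppose that at least one of the following holds:*

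*(a) $c$ is finite-valued;*

*(b) $M=0$;*

*(c) $f$ is uniformly continuous on bounded subsets of $S$.*

*Then every accumulation point $\bar x$ of SpaRSA lies in $D$, is critical, and satisfies $\phi(\bar x)=\bar R$.*

Theorem 1 of [19] is contained in case (a) with $D=\mathbb R^n$. For convex $f$ and $c$, the existence of one accumulation point gives $\phi(x^t)\to\min\phi$.

The proof shows that the iterates can approach a steep boundary point only by jumping to it from a fixed distance away. It then shows that the acceptance test does not permit such jumps to recur.

### D. Examples and Consequences

The next result supplies the main examples of steepness.

**Proposition 2:** *Let $h:\mathbb R^k\to(-\infty,\infty]$ be closed, convex, and differentiable on $E=\operatorname{int}\operatorname{dom}h\neq\emptyset$. Let $f_0:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^k$ be $C^1$, and put $f=f_0+h\circ F$ on $D=F^{-1}(E)$. Then $f$ is steep at $\bar x\in\partial D\cap\operatorname{cl}S$ whenever $\partial h(F(\bar x))=\emptyset$ and*

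$$F(\bar x)+F'(\bar x)(z-\bar x)\in E\quad\text{for some }z\in\operatorname{dom}c. \tag{7}$$

*If $F$ is affine, (7) holds with $z=x^0$.*

Such a function $h$ is *essentially smooth* exactly when it has no subgradient at any boundary point of $E$ [16, Thm. 26.1]. Thus, in the theorem of [19], the Lipschitz assumption can be replaced by the assumption that $f$ is a $C^1$ function plus an essentially smooth convex function.

**Corollary 3:** *Under the hypotheses of Theorem 1, a bounded sequence of iterates lies in a compact subset of $D$. If, in addition, $\nabla f$ is locally Lipschitz on $D$, then $\sup_t\alpha_t<\infty$. If furthermore $\phi$ has the KL property [11, Def. 3.1] at an accumulation point, the whole sequence converges.*

Consider (2) with $D\ne\emptyset$ and $c=\|\cdot\|_1$. The objective is convex and coercive. On $D$ it is continuous and subanalytic, so it has the KL property there [5]. Hence SpaRSA converges to a minimizer from every $x^0\in D$, for every $M$.

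## III. Sharpness of the Assumptions

### A. Convex Data Terms

We call $\bar x\in\partial D$ a *nonobtuse corner* if

$$\langle y-\bar x,z-\bar x\rangle\ge0\quad\text{for all }y,z\in D. \tag{8}$$

For example, the origin is the only nonobtuse corner of the positive orthant.

**Theorem 4:** *Let $f:\mathbb R^n\to(-\infty,\infty]$ be closed, convex, and differentiable on $D=\operatorname{int}\operatorname{dom}f\neq\emptyset$. Fix the parameters of the algorithm. Suppose that $M=0$, or that $f$ is continuous as a map from $\operatorname{cl}D$ to $(-\infty,\infty]$. The following are equivalent.*

*(i) For every finite convex $c$ with $\phi$ bounded below, and every run from every $x^0\in D$, all accumulation points minimize $\phi$ over $\mathbb R^n$.*

*(ii) Every $\bar x\in\partial D$ with $\partial f(\bar x)\ne\emptyset$ is a nonobtuse corner.*

*If (ii) fails, there are $c$ and $x^0$ as in (i) for which every run, with any parameters, converges to a point that is not a minimizer.*

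In particular, if $n\ge2$ and $\partial D$ is smooth, then (i) is equivalent to essential smoothness of $f$.

### B. Constraints and the Nonmonotone Test

Theorem 1 is false if all of (a), (b), and (c) are dropped.

**Theorem 5:** *Let $M\ge1$, $\sigma\in(0,1)$, $\eta>1$, and $[\alpha_{\min},\alpha_{\max}]=[1,\eta]$. There are an essentially smooth convex $f$ on $\mathbb R^2$ with compact domain, an indicator function $c$ of a closed convex set, and a run of SpaRSA satisfying (A1)–(A3) that has exactly two accumulation points. Both lie on $\partial D$, and neither minimizes $\phi$.*

By Theorem 1(b), the monotone method solves this problem. For $f\in C^1(\mathbb R^n)$, the guarantees in [11] hold under the same assumptions for both tests. Theorem 5 shows that the two tests differ once $f$ has boundary singularities.

### C. Non-Lipschitz Regularizers

Assumption (A2) cannot be weakened to admit all nonnegative continuous regularizers. Take $D=(0,\infty)$, $f(x)=x\log x$, and $\tau c(x)=2|x|^{1/2}$. Then $f$ is steep at $0$ and the iterates are bounded. However,

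$$\phi'(x)=\log x+1+x^{-1/2}\ge3-\log4>0,$$

so $D$ contains no critical point.

## IV. Concluding Remarks

Under the hypotheses of Theorem 1, blow-up of the gradient keeps the accumulation points of SpaRSA away from the boundary, even when the objective is finite there. The usual shrinkage subproblems can therefore be used with entropy-type data terms. The results are asymptotic: we do not bound the number of iterations spent near the boundary. Such bounds would require a quantitative form of steepness.

## Appendix

We first fix notation and prove four lemmas, and then prove the results of Sections II and III.

Write $d^t=x^{t+1}-x^t$, and let $B(x,r)$ denote the open ball. By (4),

$$\alpha_t\|d^t\|^2\le\frac2\sigma\big(R_t-\phi(x^{t+1})\big)\le\frac2\sigma\Big(\phi(x^0)-\inf_D\phi\Big). \tag{9}$$

Since $\alpha_t\ge\alpha_{\min}$, the steps are bounded.

Let $z$ solve the subproblem at $x\in S$ with parameter $\beta$. Comparing $z$ with $x$ gives

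$$\langle\nabla f(x),z-x\rangle+\frac\beta2\|z-x\|^2+\tau c(z)\le\tau c(x). \tag{10}$$

If $m$ is an affine minorant of $\tau c$, it follows that

$$\frac\beta2\|z-x\|^2\le\big(\|\nabla f(x)\|+\|\nabla m\|\big)\|z-x\|+\phi(x^0)-f(x)-m(x). \tag{11}$$

Hence $z-x\to0$ as $\beta\to\infty$, uniformly over $x\in S$ in any compact subset of $D$.

Fermat's rule and the sum rule for a locally Lipschitz summand [17, Thm. 10.1, Ex. 10.10] give

$$-\nabla f(x)-\beta(z-x)\in\tau\partial c(z)\subset\tau\partial c_1(z)+\tau\partial c_2(z). \tag{12}$$

On bounded sets, $\partial c_1$ is bounded and $c_2$ is bounded below. The subgradient inequality for $c_2$ therefore yields, for each $y\in\operatorname{dom}c$,

$$\langle\nabla f(x^t)+\alpha_td^t,\ x^{t+1}-y\rangle\le C_y, \tag{13}$$

where $C_y$ is independent of $t$ as long as $x^{t+1}$ lies in a fixed bounded set.

The first lemma deals with points of $D$.

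**Lemma 6:** *If the inner loop does not end at $x^t$, then $x^t$ is critical. If $x^{t_j}\to p\in D$ and $d^{t_j}\to0$, then $p$ is critical and $\phi(x^{t_j+1})\to\phi(p)$.*

*Proof:* Let $x_j$ be iterates tending to $p\in D$, and let $z_j$ solve the subproblem at $x_j$ with parameter $\beta_j\ge\alpha_{\min}$. We make two observations.

First, suppose that $\beta_j\to\infty$ and that each $z_j$ is rejected. By (11), the segment $[x_j,z_j]$ lies in $D$ for large $j$. Rejection then implies $\phi(z_j)>\phi(x_j)-\frac\sigma2\beta_j\|z_j-x_j\|^2$. Together with (10), this gives

$$\frac{1-\sigma}2\beta_j\|z_j-x_j\|^2<f(z_j)-f(x_j)-\langle\nabla f(x_j),z_j-x_j\rangle=o(\|z_j-x_j\|).$$

Thus $\beta_j\|z_j-x_j\|\to0$.

Second, suppose that $\beta_j\|z_j-x_j\|\to0$. Then $z_j\to p$, and (12) provides a bounded sequence $\xi_j\in\partial c_2(z_j)$. We have $c_2(z_j)\le c_2(y)+\langle\xi_j,z_j-y\rangle$ for all $y\in\operatorname{dom}c$. Taking $y=x^0$ and using lower semicontinuity shows that $p\in\operatorname{dom}c$. Taking $y=p$ then shows that $c(z_j)\to c(p)$. We may therefore pass to the limit in the first inclusion of (12). So $p$ is critical, and $\phi(z_j)\to\phi(p)$.

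The first assertion follows by applying both observations with $x_j=x^t$.

For the second assertion, it suffices to show that $\alpha_{t_j}\|d^{t_j}\|\to0$. This is clear along subsequences on which $\alpha_{t_j}$ is bounded. Along a subsequence on which $\alpha_{t_j}\to\infty$, the value $\beta_j=\alpha_{t_j}/\eta$ produced a rejected point $z_j$ for all large $j$. Adding the two inequalities that compare $z_j$ and $x^{t_j+1}$ in their respective subproblems gives $\|d^{t_j}\|\le\|z_j-x^{t_j}\|$. The first observation finishes the proof. ■

We call $\bar x\in\partial D$ *repelling* for a given run if there are $w\in\mathbb R^n$ and $\kappa,r>0$ such that

$$\begin{aligned}\langle w,x^t-\bar x\rangle&\le\kappa\|x^t-\bar x\|&&\text{whenever }x^t\in B(\bar x,r),\\ \langle w,-d^t\rangle&\ge2\kappa\|d^t\|&&\text{whenever }x^t,x^{t+1}\in B(\bar x,r).\end{aligned} \tag{14}$$

These conditions persist when $r$ is decreased. The second lemma says that a repelling point can be approached only by jumps.

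**Lemma 7:** *Assume (14), and let $x^{t_j}\to\bar x$. For large $j$, let $s_j\le t_j$ be the least index such that $x^{s_j},\dots,x^{t_j}\in B(\bar x,r)$. Then $x^{s_j}\to\bar x$, $s_j\to\infty$, and $\liminf_j\|d^{s_j-1}\|\ge r$.*

*Proof:* Write $s=s_j$ and $t=t_j$. Summing the second inequality in (14) and then using the first, we obtain

$$2\kappa\|x^s-x^t\|\le\langle w,x^s-x^t\rangle\le\kappa\|x^s-\bar x\|+\|w\|\,\|x^t-\bar x\|.$$

The triangle inequality gives $\kappa\|x^s-\bar x\|\le(2\kappa+\|w\|)\|x^t-\bar x\|$, so $x^{s_j}\to\bar x$. No iterate equals $\bar x$, and hence $s_j\to\infty$. Finally, $\|x^{s_j-1}-\bar x\|\ge r$ by the minimality of $s_j$. ■

The third lemma connects this notion with steepness.

**Lemma 8:** *If $f$ is steep at $\bar x$, then $\bar x$ is repelling. Moreover, along any sequence of indices for which $x^t\to\bar x$ and $x^{t+1}\to\bar x$,*

$$\|\nabla f(x^t)\|=O(\alpha_t\|d^t\|). \tag{15}$$

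*Proof:* The set $V$ of limits in (S2) is compact. We may therefore move the point $z$ in (S3) slightly so that it lies in the relative interior of the convex set $\operatorname{dom}c$.

Consider a sequence of indices as in the statement. By (S3), there is $\varepsilon>0$ such that eventually $\langle\nabla f(x^t),x^{t+1}-z\rangle\ge\varepsilon\|\nabla f(x^t)\|$. Then (13) gives

$$\varepsilon\|\nabla f(x^t)\|\le C_z+\alpha_t\|d^t\|\,\|x^{t+1}-z\|.$$

In view of (S1), this proves (15) and shows that $\alpha_t\|d^t\|\to\infty$.

Let $U$ be the compact set of all limits of $-d^t/\|d^t\|$ along such sequences. If $U$ is empty, no two consecutive iterates lie in a sufficiently small ball about $\bar x$, and (14) holds with $w=0$.

Otherwise, let $u\in U$. By (15), we may refine the sequence defining $u$ so that

$$\frac{\nabla f(x^t)}{\alpha_t\|d^t\|}\to\lambda v,\qquad\lambda\ge0,\quad v\in V.$$

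Dividing (13) by $\alpha_t\|d^t\|$ and taking limits gives

$$\langle u,y-\bar x\rangle\le\lambda\langle v,y-\bar x\rangle\quad\text{for all }y\in\operatorname{dom}c. \tag{16}$$

Since $S\subset\operatorname{dom}c$, the vector $u$ satisfies (5).

We claim that $\langle u,z-\bar x\rangle<0$. For $\lambda>0$, this follows from (16) and (S3). If $\lambda=0$ and the claim fails, (16) shows that $\langle u,\cdot\rangle$ attains its maximum over $\operatorname{dom}c$ at the relative interior point $z$. It is then constant on $\operatorname{dom}c$, so $\langle u,d^t\rangle=0$ for all $t$. This contradicts the definition of $u$.

Consequently $0\notin\operatorname{conv}U$. Let $w$ be the point of least norm in $\operatorname{conv}U$, and put $\kappa=\|w\|^2/4$. As a finite convex combination of elements of $U$, the vector $w$ satisfies (5). This gives the first line of (14) for small $r$.

We also have $\langle w,u\rangle\ge4\kappa$ for all $u\in U$. If the second line of (14) failed for arbitrarily small $r$, some $u\in U$ would satisfy $\langle w,u\rangle\le2\kappa$, which is impossible. ■

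To analyze the acceptance test, we use *limit trajectories*. Let $s_j\to\infty$ with $x^{s_j}$ bounded. The steps and the objective values are bounded, so after passing to a diagonal subsequence the limits

$$p_i=\lim_jx^{s_j+i},\qquad\phi_i=\lim_j\phi(x^{s_j+i})\le\bar R$$

exist for all $i\in\mathbb Z$. Each $p_i$ is an accumulation point. Since $R_t\to\bar R$, any $M+1$ consecutive integers include an $i$ with $\phi_i=\bar R$. By (9),

$$\phi_{i+1}=\bar R\quad\Longrightarrow\quad\alpha_{s_j+i}\|d^{s_j+i}\|^2\to0\ \text{ and }\ p_i=p_{i+1}. \tag{17}$$

The last lemma gives conditions under which a limit trajectory is constant.

**Lemma 9:** *All $p_i$ coincide, and all $\phi_i$ equal $\bar R$, in each of the following cases:*

1. *$M=0$;*
2. *all $p_i$ lie in $D$;*
3. *$f$ is uniformly continuous on bounded subsets of $S$, and either $c$ is finite-valued or $f$ is steep on $\partial D\cap\operatorname{cl}S$.*

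*Proof:* By (17), it suffices to show that every $\phi_i$ equals $\bar R$. This is immediate for $M=0$. In the other cases, we show that $\phi_{i+1}=\bar R$ implies $\phi_i=\bar R$. That is enough, because $\phi_i=\bar R$ for arbitrarily large $i$.

Suppose that $\phi_{i+1}=\bar R$, and put $t=s_j+i$. By (17) and the hypotheses, $f(x^{t+1})-f(x^t)\to0$. If $c$ is finite-valued, it is continuous, so $c(x^{t+1})-c(x^t)\to0$. Otherwise, (10) gives

$$\tau c(x^{t+1})-\tau c(x^t)\le\|\nabla f(x^t)\|\,\|d^t\|.$$

The right side tends to zero if $p_i\in D$. It also does so if $p_i\in\partial D$, by (15) and (17). In every case $\phi_{i+1}\le\phi_i$, so $\phi_i=\bar R$. ■

We can now prove the main result.

*Proof (Theorem 1):* Suppose that $x^{t_j}\to\bar x\in\partial D$. By Lemma 8, $\bar x$ is repelling. The indices $s_j$ of Lemma 7 give a limit trajectory with $p_{-1}\ne p_0$. In cases (b) and (c), this contradicts Lemma 9.

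Consider case (a). Now $c$ is locally Lipschitz, so (12) shows that $\nabla f(x^t)+\alpha_td^t$ is bounded along every bounded subsequence of iterates. If such a subsequence tends to a point of $\partial D$, then $\alpha_t\|d^t\|\to\infty$ by (S1), and (9) forces $d^t\to0$. Thus every limit trajectory satisfies

$$p_i\in\partial D\quad\Longrightarrow\quad p_k=p_i\ \text{ for all }k\ge i. \tag{18}$$

By (S1) and the local boundedness of $\partial c$, we can choose a ball $B=B(\bar x,\rho)$ whose closure contains no critical accumulation point. We also take $\rho$ no larger than the radius in (14). By Lemma 7, the iterates lie outside $B$ infinitely often. Let $e_j$ be the first index after $t_j$ with $x^{e_j}\notin B$.

We claim that every limit trajectory formed from indices $s_j\in[t_j,e_j-1]$ satisfies

$$p_1=p_0\in\partial D. \tag{19}$$

After passing to a subsequence, there are two possibilities.

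- If $s_j-t_j$ equals a constant $k$, then $p_{-k}=\bar x$, and (18) gives (19).
- If $s_j-t_j\to\infty$, then $p_i\in\operatorname{cl}B$ for all $i\le0$. Choose $i<0$ with $\phi_{i+1}=\bar R$. If $p_i$ belonged to $D$, it would be critical by (17) and Lemma 6, contrary to the choice of $B$. Hence $p_i\in\partial D$, and (18) again gives (19).

Applying (19) to the longest step in each interval $[t_j,e_j-1]$ gives

$$\max_{t_j\le t<e_j}\|d^t\|\to0. \tag{20}$$

Applying it with $s_j=e_j-1$ shows that, along a subsequence, $x^{e_j}\to\hat x\in\partial D$, where $\|\hat x-\bar x\|\ge\rho$.

The point $\hat x$ is also repelling, with some radius $\hat r<\rho/2$. For large $j$ we have $x^{t_j}\notin B(\hat x,\hat r)$. Lemma 7, applied to $x^{e_j}\to\hat x$, therefore produces a step of length at least $\hat r-o(1)$ with index in $[t_j,e_j-1]$. This contradicts (20).

We have shown in all three cases that every accumulation point lies in $D$. Now let $x^{s_j}\to\bar x$ be any convergent subsequence. Its limit trajectories lie in $D$, so Lemma 9 gives $d^{s_j}\to0$ and $\phi(x^{s_j+1})\to\bar R$ along a subsequence. By Lemma 6, $\bar x$ is critical and $\phi(\bar x)=\bar R$. ■

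*Proof (Proposition 2):* A differentiable convex function is $C^1$ [16, Thm. 25.5], so (A1) holds. Let $x_j\to\bar x$ in $S$, and put $g_j=\nabla h(F(x_j))$. The graph of $\partial h$ is closed and $\partial h(F(\bar x))=\emptyset$, so $\|g_j\|\to\infty$.

Pass to any subsequence on which $g_j/\|g_j\|$ has a limit $\nu$. For $y\in E$,

$$\langle g_j,y-F(x_j)\rangle\le h(y)-h(F(x_j)),$$

and the right side is bounded above. Hence $\langle\nu,y-F(\bar x)\rangle\le0$. Since $E$ is open and $\nu\neq0$, this inequality is strict.

Put $q=F'(\bar x)^T\nu$. By (7), $\langle q,z-\bar x\rangle<0$, so $q\ne0$. As $\nabla f(x_j)/\|g_j\|\to q$, we obtain (S1) and (S3), with $v=q/\|q\|$. Finally, for $x\in D$,

$$\langle q,x-\bar x\rangle=\langle\nu,F(x)-F(\bar x)\rangle+o(\|x-\bar x\|)\le o(\|x-\bar x\|),$$

which is (S2). For affine $F$ and $z=x^0$, the left side of (7) is $F(x^0)\in E$. ■

*Proof (Corollary 3):* By Theorem 1, the closure $K$ of the iterates is a compact subset of $D$. Let $\gamma$ be a Lipschitz constant of $\nabla f$ on a compact neighborhood of $K$ in $D$. By (11), all trial steps with sufficiently large parameter $\beta$ stay in that neighborhood, uniformly in $t$. By (10), they are accepted if also $\beta\ge\gamma/(1-\sigma)$. Thus $\sup_t\alpha_t<\infty$.

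Choose a smooth cutoff $\chi$ with compact support in $D$ that equals one near $K$, and a closed ball $B$ containing its support. The function $\tilde f=\chi f+\operatorname{dist}(\cdot,B)^2$ has a Lipschitz gradient on $\mathbb R^n$ and agrees with $f$ near $K$. By (A2), $\tilde f+\tau c$ is bounded below. With a larger $\alpha_{\max}$, our sequence is a run for $\tilde f+\tau c$ in which $\alpha_t$ is the first trial value.

We now use the theorem of [11, Sec. 5]. For a locally Lipschitz gradient on $\mathbb R^n$, a proper lower semicontinuous regularizer with an affine minorant, and an objective bounded below, it states that the whole sequence converges if the objective has the KL property at an accumulation point. The KL property is local, so the theorem applies. ■

*Proof (Theorem 4):* Assume (ii), and let $c$ be as in (i). If $f$ is continuous on $\operatorname{cl}D$, it is finite and continuous on the closure of each bounded subset of $S$, and so is uniformly continuous there. Hence Lemma 9 applies to every limit trajectory. By Lemma 6, accumulation points in $D$ are critical and therefore optimal. By Lemma 7, no accumulation point is repelling.

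It remains to show that a nonoptimal accumulation point $\bar x\in\partial D$ would be repelling. If $\partial f(\bar x)=\emptyset$, this follows from Proposition 2 and Lemma 8. Otherwise, $\bar x$ is a nonobtuse corner.

By convexity, $\inf_D\phi=\inf\phi<\phi(\bar x)$. So there are $z\in D$ and $\varepsilon,\delta>0$ such that $\phi(y)\le\phi(\bar x)-\delta$ whenever $\|y-z\|\le\varepsilon$. Write $-\alpha_td^t=\nabla f(x^t)+\xi$ with $\xi\in\tau\partial c(x^{t+1})$. For such $y$, and for $x^t,x^{t+1}$ sufficiently close to $\bar x$,

$$\langle-\alpha_td^t,y-x^t\rangle\le\phi(y)-\phi(x^t)+O(\|d^t\|)\le0.$$

The first inequality uses convexity and the local Lipschitz continuity of $c$. The second uses lower semicontinuity of $\phi$.

Maximizing over $y$ gives $\langle x^t-z,-d^t\rangle\ge\varepsilon\|d^t\|$. Thus the second line of (14) holds for small $r$, with $w=\bar x-z$ and $\kappa=\varepsilon/4$. The first line follows from (8). This proves (i).

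Now suppose that (ii) fails. Take $\bar x\in\partial D$, $g\in\partial f(\bar x)$, and $y,z\in D$ with $\langle y-\bar x,z-\bar x\rangle<0$.

We first bound $\nabla f$ on the segment $(\bar x,z]$. Choose $\varepsilon,H>0$ such that $f(z+\varepsilon u)\le f(\bar x)+H$ for all unit vectors $u$. For $x=\bar x+\theta(z-\bar x)$ with $0<\theta\le1$, convexity gives

$$\theta\varepsilon\langle\nabla f(x),u\rangle\le f(x+\theta\varepsilon u)-f(x)\le\theta H+\theta\|g\|\,\|z-\bar x\|.$$

So $\|\nabla f\|\le G$ on the segment, for some constant $G$.

Let $e=(z-\bar x)/\|z-\bar x\|$, and let $P$ be the orthogonal projector onto $e^\perp$. For $\mu>G$, define

$$\tau c(x)=G\|P(x-\bar x)\|+\mu\langle e,x-\bar x\rangle+\tfrac12\|x-\bar x\|^2 .$$

Then $\phi$ is bounded below. Since $\langle e,y-\bar x\rangle<0$, we can fix $\mu$ so large that $\phi(y)<\phi(\bar x)$.

At a point $x=\bar x+\lambda e$ of the segment, the subproblem with parameter $\beta$ separates along $e$ and $e^\perp$. Because $\|P\nabla f(x)\|\le G$, its solution is $\bar x+\lambda'e$, where

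$$\lambda'=\frac{\beta\lambda-\langle\nabla f(x),e\rangle-\mu}{\beta+1}<\lambda .$$

This point lies in $D$ only if $\lambda'>0$. Hence every run from $x^0=z$ moves monotonically along the segment toward $\bar x$.

No point of $(\bar x,z]$ is critical, since the derivative of $\phi$ along $e$ is at least $\mu-G>0$ there. By Lemma 6, the run is infinite and its limit is not in $D$. It therefore converges to the nonoptimal point $\bar x$. ■

*Proof (Theorem 5):* We construct a run that alternates between the two tips of a lens. Near each tip, a short step raises the objective. A long step then carries the iterate toward the opposite tip.

*The basic data.* For $x=(x_1,x_2)$, put

$$\omega_\pm(x)=\frac{1-x_1^2}{4}\mp x_2,\qquad D=\{\omega_+>0,\ \omega_->0\}.$$

Define $h=-\omega_+^{3/4}-\omega_-^{3/4}$ on $\operatorname{cl}D$, and $h=+\infty$ elsewhere. The set $D$ lies in the unit disc. The function $h$ is closed and convex, and is nonpositive on $\operatorname{cl}D$. On $D$,

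$$\nabla h(x)=\tfrac34\,\omega_+^{-1/4}\,(x_1/2,\,1)+\tfrac34\,\omega_-^{-1/4}\,(x_1/2,\,-1). \tag{21}$$

At each boundary point, one of $\omega_\pm$ vanishes and grows at least linearly toward the origin. The directional derivative of $h$ toward the origin is therefore $-\infty$.

Let $c$ be the indicator of $C=\{x:x_2\le g(x_1)\}$, where

$$g(s)=\begin{cases}(1-s^4)/8,&|s|\le1,\\(1-|s|)/2,&|s|>1.\end{cases}$$

The function $g$ is concave, $C^1$, and $\frac12$-Lipschitz. Its graph over $(-1,1)$ lies in $D\cap\{x_2>0\}$.

*The short step.* Let $a=(1-\delta,g(1-\delta))$ with $\delta>0$ small; the construction near the other tip is symmetric. As $\delta\to0$, we have $\omega_+(a)\sim\delta^2/2$ and $\omega_-(a)\sim\delta$. By (21), $\|\nabla h(a)\|$ is of order $\delta^{-1/2}$, and $\nabla h(a)$ is a positive multiple of $(k,1)$ with $k\to1/2$.

The whole ray $a-\lambda(k,1)$, $\lambda\ge0$, lies in $C$, because $g$ is $\frac12$-Lipschitz. Along the ray, $\omega_-$ is concave and equals $\delta-3\lambda/4+o(\delta)$ for $\lambda=O(\delta)$. The ray therefore leaves $D$, and never returns, at a point $e$ of the lower arc with

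$$1-e_1=(5/3+o(1))\,\delta .$$

For small $\delta$ and every $b$ in the open segment $(a,e)$, it follows that

$$\|\nabla h(a)\|\,\|b-a\|\le K\sqrt\delta,\qquad\frac{\|\nabla h(a)\|}{\|b-a\|}\ge1, \tag{22}$$

with an absolute constant $K$.

*The long step.* Let $\nu=(e_1/2,-1)$, an outward normal to $D$ at $e$. Given a level $L>0$ and $b\in(a,e)$, define

$$\psi(x)=Q\,\big[\langle\nu,x-e\rangle+2\langle\nu,e-b\rangle\big]_+^2,$$

where $Q>0$ is chosen so that $h(b)+\psi(b)=L$. This function is convex and $C^1$.

Fix $a$ and let $b\to e$. The cap $\{x\in\operatorname{cl}D:\psi(x)>0\}$ shrinks to $e$, since $e$ is the only maximizer of $\langle\nu,\cdot\rangle$ on $\operatorname{cl}D$. By (21), the norm of $\nabla(h+\psi)(b)$ tends to infinity, and its direction tends to that of $\nu$. Thus $(X,Y)=b-\nabla(h+\psi)(b)$ satisfies $Y\to\infty$ and $X/Y\to-e_1/2$.

For large $Y$, a point $(s,g(s))$ is the projection of $(X,Y)$ onto $C$ if

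$$g'(s)+\frac{X-s}{Y-g(s)}=0 .$$

On $[-1,1]$, the left side tends uniformly to $-(s^3+e_1)/2$. By the intermediate value theorem, the projection is a point $a'=(s,g(s))$ with $s\to-e_1^{1/3}$.

Now $1-e_1^{1/3}=(5/9+o(1))\delta$. For every sufficiently small $\delta$, we can therefore choose $b$ so close to $e$ that

1. the cap lies in $\{x_2<0,\ 1.5\,\delta<1-|x_1|<1.8\,\delta\}$;
2. $\eta\|b-a\|>\|e-a\|$;
3. $s<0$ and $\delta':=1-|s|$ lies in $(0,\,0.6\,\delta]$.

*The function.* Choose $\delta_0$ so small that the construction works for all $\delta\le\delta_0$ and $K\sqrt{\delta_0}\le1/4$. Repeat it with levels $L_j=2+0.8^j$, using $a'$ as the next starting point. This produces $a^j$, $b^j$, $\psi_j$, and $\delta_j\le0.6^j\delta_0$. Set

$$f=h+\sum_{j\ge0}\psi_j .$$

By properties 1 and 3, the caps lie in disjoint strips below the horizontal axis and accumulate only at $(\pm1,0)$. So the sum is locally finite on $D$ and finite at each point of $\operatorname{cl}D$. The function $f$ is closed, convex, bounded below, and $C^1$ on $D$.

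Adding a finite convex function preserves the directional derivatives $-\infty$ at the boundary. Hence $f$ is essentially smooth. Moreover, $f=h$ near every $a^j$, and $f=h+\psi_j$ near $b^j$.

*The run.* We verify that $b^0,a^1,b^1,a^2,\dots$ is a run of SpaRSA.

At $b^j$, choose the trial value $1$. The candidate is $a^{j+1}$, and it is accepted because

$$\phi(a^{j+1})\le0\le L_j-\frac\sigma2\|a^{j+1}-b^j\|^2 .$$

At $a^j$, $j\ge1$, put $\beta_j=\|\nabla h(a^j)\|/\|b^j-a^j\|\ge1$. Choose the first trial value $\beta_j\eta^{-i}\in[1,\eta)$, with $i\ge0$ an integer. By property 2, the candidates for trial values below $\beta_j$ lie outside $D$ and are rejected. The value $\beta_j$ produces $b^j$. By (22) and $\sqrt{0.6}<0.8$,

$$\beta_j\|b^j-a^j\|^2\le K\sqrt{\delta_j}\le\frac{0.8^j}{4}=L_{j-1}-L_j .$$

Since $M\ge1$, the reference value is at least $\phi(b^{j-1})=L_{j-1}$. So $b^j$ is accepted.

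The accumulation points of this run are $(\pm1,0)$. At both, $\phi=0$, whereas $\phi(0,0)=h(0,0)<0$. ■

## References

[1] J. Barzilai and J. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[2] H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Mathematics of Operations Research*, vol. 42, pp. 330–348, 2017.

[3] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] Y. Bello-Cruz, G. Li, and T. Nghia, "On the linear convergence of forward–backward splitting method: Part I—Convergence analysis," *Journal of Optimization Theory and Applications*, vol. 188, pp. 378–401, 2021.

[5] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, pp. 1205–1223, 2007.

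[6] A. De Marchi, "Proximal gradient methods beyond monotony," arXiv:2211.04827, 2022.

[7] A. De Marchi and A. Themelis, "An interior proximal gradient method for nonconvex optimization," *Open Journal of Mathematical Optimization*, vol. 5, 2024.

[8] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, pp. 707–716, 1986.

[9] W. Hager, D. Phan, and H. Zhang, "Gradient-based methods for sparse recovery," *SIAM Journal on Imaging Sciences*, vol. 4, pp. 146–165, 2011.

[10] Z. Harmany, R. Marcia, and R. Willett, "This is SPIRAL-TAP: sparse Poisson intensity reconstruction algorithms—theory and practice," *IEEE Transactions on Image Processing*, vol. 21, pp. 1084–1096, 2012.

[11] X. Jia and K. Wang, "Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property," arXiv:2612.50481, 2027.

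[12] C. Kanzow and P. Mehlitz, "Convergence properties of monotone and nonmonotone proximal gradient methods revisited," *Journal of Optimization Theory and Applications*, vol. 195, pp. 624–646, 2022.

[13] Y.-H. Li and V. Cevher, "Convergence of the exponentiated gradient method with Armijo line search," *Journal of Optimization Theory and Applications*, vol. 181, pp. 588–607, 2019.

[14] P. Liu, B. Mordukhovich, and H. Shen, "Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization," arXiv:2612.26320, 2026.

[15] Y. Qian, T. Tao, S. Pan, and H. Qi, "GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property," arXiv:2504.11385, 2025.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar and R. Wets, *Variational Analysis*, Springer, 1998.

[18] S. Salzo, "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," *SIAM Journal on Optimization*, vol. 27, pp. 2153–2181, 2017.

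[19] S. Wright, R. Nowak, and M. Figueiredo, "Sparse reconstruction by separable approximation," *IEEE Transactions on Signal Processing*, vol. 57, pp. 2479–2493, 2009.
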